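\documentclass[11pt,a4paper,reqno]{amsart}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ddt}{\tfrac{\mathrm{d}}{\mathrm{d}t}}
\newcommand{\Mo}{M_{\mathrm{opt}}}
\newcommand{\Mc}{M_{\mathrm{cl}}}
\newcommand{\Ms}{M_{\mathrm{st}}}
\newcommand{\xs}{x_{\mathrm{st}}}
\newcommand{\ys}{y_{\mathrm{st}}}

\title[Exact stability conditions for optimizer-plant interconnections]{Interconnection of monotone port-Hamiltonian plants with primal-dual optimizer dynamics: Exact stability conditions and decay rates}
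\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study a port-Hamiltonian (pH) plant coupled in a power-preserving way to the primal-dual gradient dynamics of an optimal control problem for a linear ordinary differential equation. Gernandt and Schaller obtained convergence of this loop for coercive plants, which are stable without control. We replace coercivity by necessary and sufficient conditions. The plant may be any maximally monotone pH system on a Hilbert space with bounded finite-dimensional ports and an equilibrium at the origin. The convex cost must have a quadratic lower bound and a local quadratic upper bound in the state, and it may be nonsmooth and contain constraints. We prove that the loop is asymptotically stable if and only if the plant is asymptotically stable under static collocated feedback. It is locally exponentially stable if and only if small plant states can be halved in a fixed time by inputs of proportional $H^1$-norm, and then every solution converges exponentially. For strong solutions, a uniform decay rate $t^{-1/a}$ under static feedback yields the rate $t^{-1/(a+2)}$, which is sharp for $a>1$. There is no loss if the plant operator is linearly bounded near the origin.
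\end{abstract}
\maketitle

\section{Introduction}
\noindent A \emph{port-Hamiltonian (pH) system} exchanges energy with its surroundings through pairs of inputs and outputs. If two such systems are coupled without creating power, their total energy cannot increase. This is the basis of \emph{control-by-interconnection}, where one system is the plant and the other is the controller. For \emph{monotone} pH systems \cite{CS23,GS}, the same balance holds for the difference of any two trajectories.

Optimization algorithms provide examples of such systems. The primal-dual gradient method was written in pH form in \cite{SDS15}; for its exponential convergence in finite dimensions, see \cite{QL19,OPJ24}. Gernandt and Schaller \cite{GS} extended the pH formulation to continuous-time optimal control, where the \emph{optimizer dynamics} are infinite-dimensional. They obtain global asymptotic and local exponential convergence for costs that grow quadratically and are twice differentiable on $L^2$. A variant with fixed boundary conditions was proposed in \cite{vdS26}. Iftime and van der Schaft \cite{IvdS26} studied its strong convergence for strictly convex costs with globally Lipschitz gradient.

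Running the optimizer simultaneously with the plant gives a suboptimal form of model predictive control \cite{YIH19}. In finite dimensions, this was formulated as a pH interconnection in \cite{Pham22}. For the infinite-dimensional optimizer, \cite[Proposition~4.1]{GS} gives convergence of the closed loop when the plant is finite-dimensional and its operator satisfies $\langle M_p(x),x\rangle\ge c_p\|x\|^2$. Such a plant needs no controller, and weakening this assumption is left open in \cite{GS}. The closest later work known to us is \cite{GPS26}, which announces asymptotic stability of a possibly control-constrained scheme under an observability assumption; see also \cite{PGS26} on saturated static feedback. We cite these two preprints from our recollection of their abstracts and do not use them.

More is known for linear infinite-dimensional plants. The relation between observability and collocated feedback is classical \cite{Har89,CW06}, and stabilizability is characterized by a weak observability inequality in \cite{TWX20}. Paunonen \cite{Pau19} gives frequency-domain conditions for strong, exponential and polynomial stability of coupled linear passive systems. Linear plants with nonlinear static damping are treated in \cite{HP25,PS25}. In our setting, both the plant and the controller are nonlinear and possibly set-valued, so neither adjoint systems nor transfer functions are available.

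Our contribution has three parts. First, we show that for maximally monotone pH systems, stabilizability implies a detectability inequality (Proposition~\ref{prop:dual}). We also remove differentiability and smallness of the initial value from the abstract stability result \cite[Proposition~2.5]{GS}. Second, we bound the time integral of the squared optimizer state by the dissipated energy and a term that does not grow with time, independently of the input (Proposition~\ref{prop:key}). This requires only the quadratic bounds \eqref{eq:A} on the cost. Third, we combine these tools in our main result, Theorem~\ref{thm:main}. Under \eqref{eq:A}, it characterizes the maximally monotone plants with bounded finite-dimensional ports that the optimizer stabilizes at the origin, both asymptotically and exponentially. It also transfers polynomial decay rates between static feedback and the closed loop. No compactness or smoothness of the plant is assumed. This answers the question from \cite{GS}.

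Section~\ref{sec:ph} contains the results on general monotone pH systems. The optimizer dynamics are analyzed in Section~\ref{sec:opt} and coupled to the plant in Section~\ref{sec:cbi}.

\medskip
\noindent\textbf{Notation and preliminaries.}
Hilbert spaces are real, and $|\cdot|$ is the Euclidean norm. A possibly set-valued operator $M$ in a Hilbert space $X$ is \emph{m-accretive} if $\langle g_1-g_2,x_1-x_2\rangle\ge0$ whenever $g_i\in M(x_i)$, and $I+M$ is onto. For $x\in D(M)$, we write $|M(x)|$ for the least norm of an element of $M(x)$. A \emph{graph ball} of $M$ is a set $\{x\in D(M):\|x\|\le\rho,\ |M(x)|\le\rho\}$. We call $M$ \emph{calm} if there is $L$ with $|M(x)|\le L\|x\|$ for all $x\in D(M)$ near $0$. We use the convention $1/\infty=0$, and the constant $C$ may change from line to line.

\section{Stability and stabilizability of monotone pH systems}\label{sec:ph}
\noindent Throughout this section, $M$ is m-accretive in $X$ with $0\in M(0)$, and $B:U\to X$ is a bounded linear operator on a Hilbert space $U$. As in \cite{GS}, but allowing set-valued operators, we call
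\begin{equation}\label{eq:ph}
\dot x(t)\in-M(x(t))+Bu(t),\qquad y(t)=B^*x(t)
\end{equation}
a \emph{maximally monotone pH system}.

\medskip
\noindent\textbf{Solutions.}
We use the following facts from \cite[Chapters~II and~III]{Bre73}. The set $\overline{D(M)}$ is convex. For $x(0)\in\overline{D(M)}$ and locally integrable $f$, the inclusion $\dot x\in-M(x)+f$ has a unique mild solution, which we simply call the solution. Two solutions satisfy, for $s\le t$,
\begin{align}
\|x(t)-\tilde x(t)\|&\le\|x(s)-\tilde x(s)\|+\int_s^t\|f-\tilde f\|,\label{eq:contr1}\\
\|x(t)-\tilde x(t)\|^2&\le\|x(s)-\tilde x(s)\|^2+2\int_s^t\langle f-\tilde f,x-\tilde x\rangle.\label{eq:contr2}
\end{align}
A solution is \emph{strong} if it is Lipschitz and satisfies the inclusion almost everywhere. If $f=0$, then $\|x(t)\|$ is nonincreasing. If moreover $x(0)\in D(M)$, then $x$ is strong, $|M(x(t))|$ is nonincreasing, and $\|\dot x\|=|M(x)|$ almost everywhere. In particular, graph balls are invariant.

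Every $x_0\in\overline{D(M)}$ is the limit as $h\to0$ of the points $(I+hM)^{-1}x_0\in D(M)$, whose norms are at most $\|x_0\|$. Hence it suffices to prove stability estimates for strong solutions. Finally, if $S$ is bounded, linear and accretive, then $M+S$ is m-accretive, and $x$ solves $\dot x\in-(M+S)(x)$ if and only if it solves $\dot x\in-M(x)+f$ with $f=-Sx$.

\medskip
\noindent\textbf{Stability.}
We distinguish three types of convergence.

\begin{defn}
The system $\dot x\in-M(x)$ is
\begin{itemize}
\item[(i)] \emph{asymptotically stable} if every solution tends to $0$ in norm;
\item[(ii)] \emph{locally exponentially stable} if there are $N,\omega>0$ and $r\in(0,\infty]$ such that $\|x(t)\|\le Ne^{-\omega t}\|x(0)\|$ whenever $\|x(0)\|\le r$;
\item[(iii)] \emph{polynomially stable with parameter $a>0$} if for every graph ball of $M$ there is $C$ such that all solutions starting in it satisfy $\|x(t)\|\le Ct^{-1/a}$ for $t>0$.
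\end{itemize}
\end{defn}

By the following elementary lemma, local exponential stability already gives one exponential rate for all initial values.

\begin{lem}\label{lem:semi}
Let $T>0$, $\delta\in(0,1)$ and $r\in(0,\infty]$. Suppose that the strong solutions of $\dot x\in-M(x)$ with $\|x(0)\|\le r$ satisfy $\|x(T)\|\le(1-\delta)\|x(0)\|$. Then, with $\omega=\delta/T$, every solution satisfies
\begin{equation}\label{eq:semi}
\|x(t)\|\le e^{1+\|x(0)\|/r}\,e^{-\omega t}\,\|x(0)\|,\qquad t\ge0.
\end{equation}
\end{lem}
\begin{proof}
The hypothesis extends to all solutions. If $\rho=\|x(0)\|>r$, we compare $x$ with the solution starting at $(r/\rho)x(0)\in\overline{D(M)}$. By \eqref{eq:contr1}, $\|x(T)\|\le(1-\delta)r+\rho-r=\rho-\delta r$. Thus the increasing function $\Psi(\rho)=\rho e^{\rho/r}$ satisfies $\Psi(\|x(T)\|)\le e^{-\delta}\Psi(\|x(0)\|)$ for every solution. Iterating this $\lfloor t/T\rfloor$ times gives \eqref{eq:semi}.
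\end{proof}

As a first application, consider the block operators of \cite{GS},
\begin{equation}\label{eq:block}
M(x_1,x_2)=\begin{bmatrix}\calM_1(x_1)-\calM_2^*x_2\\ \calM_2x_1\end{bmatrix},\qquad D(M)=D(\calM_2)\times D(\calM_2^*),
\end{equation}
where $\calM_1:X_1\to X_1$, and $\calM_2$ is a closed, densely defined linear operator from $X_1$ to $X_2$. The cross term in the next proof is familiar from \cite{QL19} and from hypocoercivity \cite{DMS15}.

\begin{prop}\label{prop:block}
Let the operator \eqref{eq:block} be m-accretive. Assume that, for some $c,L>0$ and $r\in(0,\infty]$,
\[
\langle\calM_1(x_1),x_1\rangle\ge c\|x_1\|^2,\qquad\|\calM_1(x_1)\|\le L\|x_1\|\qquad\text{if }\|x_1\|\le r.
\]
Then $\dot x=-M(x)$ is locally exponentially stable if and only if $\calM_2$ is onto. In this case \eqref{eq:semi} holds with $\omega=1/(8\Theta)$, where $\Theta=(3+L^2\kappa^2)/(2c)+2\kappa$ and $\kappa$ is the norm of the least-norm right inverse $R$ of $\calM_2$.
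\end{prop}
\begin{proof}
Let $\calM_2$ be onto. Then $R$ is bounded, and $R\calM_2$ is a restriction of an orthogonal projection. A strong solution with $\rho=\|x(0)\|\le r$ satisfies $2c\int_0^\infty\|x_1\|^2\le\rho^2$ and
\begin{align*}
\ddt\langle x_1,Rx_2\rangle&=\|x_2\|^2-\langle\calM_1(x_1),Rx_2\rangle-\langle x_1,R\calM_2x_1\rangle\\
&\ge\tfrac12\|x\|^2-\tfrac12(3+L^2\kappa^2)\|x_1\|^2.
\end{align*}
Since $|\langle x_1,Rx_2\rangle|\le\kappa\rho^2/2$, we get $T\|x(T)\|^2\le\int_0^T\|x\|^2\le\Theta\rho^2$. Now apply Lemma~\ref{lem:semi} with $T=4\Theta$ and $\delta=\frac12$.

If $\calM_2$ is not onto, then $\calM_2^*$ is not bounded below. So there are points $x_0=(0,x_2)$ of any prescribed positive norm with $|M(x_0)|/\|x_0\|$ arbitrarily small. As $\|x(t)-x_0\|\le t|M(x_0)|$, local exponential stability fails.
\end{proof}

After a shift of the steady state, the hypotheses of \cite[Proposition~2.5]{GS} imply those above and the surjectivity of $\calM_2$. The exponential convergence stated there therefore holds for all initial values. We avoid the intermediate estimate \cite[(2.9)]{GS}, which fails for $X_1=X_2=\R$, $\calM_1=c$, $\calM_2=1$, where both eigenvalues of $-M$ have real part greater than $-c$.

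\medskip
\noindent\textbf{Stabilizability and detectability.}
The next two properties make no reference to a controller.

\begin{defn}\label{def:sd}
The system \eqref{eq:ph} is \emph{$H^1$-stabilizable} if there are $T,N>0$ and $r\in(0,\infty]$ such that for every $x(0)\in\overline{D(M)}$ with $\|x(0)\|\le r$ some input achieves
\[
\|x(T)\|\le\tfrac12\|x(0)\|,\qquad\|u\|_{H^1(0,T;U)}\le N\|x(0)\|.
\]
It is \emph{mean detectable} if there are $T>0$, $\delta\in(0,1)$ and $r\in(0,\infty]$ such that all solutions with $u=0$ and $\|x(0)\|\le r$ satisfy
\begin{equation}\label{eq:det}
\|x(T)\|\le(1-\delta)\|x(0)\|+\max_{0\le t\le T}\Big\|\int_0^ty\Big\|.
\end{equation}
\end{defn}

For linear systems, such properties are related through the adjoint system \cite{TWX20}. In its place, we compare an uncontrolled solution with a much smaller controlled one.

\begin{prop}\label{prop:dual}
If \eqref{eq:ph} is $H^1$-stabilizable, then it is mean detectable with the same $T$ and $r$.
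\end{prop}
\begin{proof}
Let $x$ be a solution with $u=0$ and $0<\rho=\|x(0)\|\le r$, and let $\mu$ be the maximum in \eqref{eq:det}. For $\varepsilon\in(0,\frac12]$, let $\tilde x$ start at $\varepsilon x(0)$ and be driven by an input $\tilde u$ from Definition~\ref{def:sd}, with output $\tilde y$. By \eqref{eq:contr1}, $\|\tilde x(t)\|\le(1+\sqrt T\|B\|N)\varepsilon\rho$ on $[0,T]$. Integration by parts gives
\[
\Big|\int_0^T\langle\tilde u,y\rangle\Big|\le\Big(\|\tilde u(T)\|+\int_0^T\|\dot{\tilde u}\|\Big)\mu.
\]
Hence $\int_0^T\langle\tilde u,\tilde y-y\rangle\le N_1\varepsilon\rho(\varepsilon\rho+\mu)$, where $N_1>0$ depends only on $T$, $N$ and $\|B\|$. By \eqref{eq:contr2},
\[
\|\tilde x(T)-x(T)\|^2\le(1-\varepsilon)^2\rho^2+2N_1\varepsilon\rho(\varepsilon\rho+\mu).
\]
We take square roots and use $(1-\varepsilon)\rho\ge\rho/2$ and $\|\tilde x(T)\|\le\varepsilon\rho/2$. This yields
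\[
\|x(T)\|\le(1-\varepsilon)\rho+2N_1\varepsilon(\varepsilon\rho+\mu)+\tfrac12\varepsilon\rho.
\]
For $\varepsilon=\min\{\frac12,\frac1{8N_1}\}$, the right-hand side is at most $(1-\varepsilon/4)\rho+\mu/4$.
\end{proof}

We also need the regularity of the output under the feedback $u=-y$.

\begin{lem}\label{lem:static}
Let $x$ solve $\dot x\in-(M+BB^*)(x)$ with $x(0)\in D(M)$, and let $y=B^*x$. Then
\[
2\|y\|^2_{H^1(0,\infty;U)}\le\|x(0)\|^2+|(M+BB^*)(x(0))|^2.
\]
\end{lem}
\begin{proof}
Applying \eqref{eq:contr2} to $x$ and $0$ gives $2\int_0^\infty\|y\|^2\le\|x(0)\|^2$. Applying it to $x(\cdot+h)$ and $x$ gives $2\int_0^\infty\|y(\cdot+h)-y\|^2\le h^2|(M+BB^*)(x(0))|^2$. Divide by $h^2$ and use Fatou's lemma.
\end{proof}

\section{Optimizer dynamics with nonsmooth costs as a monotone pH system}\label{sec:opt}
\noindent In this section, we define the optimizer dynamics for costs that may take the value $+\infty$, and we estimate their state by the energy they dissipate. Given $t_f>0$, $A\in\R^{n\times n}$ and $B\in\R^{n\times m}$, consider the problem
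\begin{equation}\label{eq:ocp}
\min J(x,u)\quad\text{s.t.}\quad x'=Ax+Bu+f\ \text{ on }(0,t_f),\quad x(0)=\eta.
\end{equation}
A prime denotes the derivative in the prediction time $\tau\in[0,t_f]$, and a dot the derivative in the running time $t$. Set
\[
Z=L^2(0,t_f;\R^n\times\R^m),\qquad\Lambda=L^2(0,t_f;\R^n)\times\R^n,
\]
and $V=H^1(0,t_f;\R^n)\times L^2(0,t_f;\R^m)$. Unmarked norms of functions of $\tau$ are $L^2$-norms. The constraint operator
\[
\calC:Z\supset V\to\Lambda,\qquad\calC(x,u)=(x'-Ax-Bu,\ x(0)),
\]
is closed, and its graph norm is equivalent to the norm of $V$.

Let $J:V\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. We write $z=(x,u)$, $\nu=(\lambda,\lambda_0)$ and $w=(z,\nu)$. For $z\in V$, we define $\Mo(z,\nu)$ as the set of all $(g,\calC z)\in Z\times\Lambda$ such that
\begin{equation}\label{eq:vi}
J(z)+\langle g,v-z\rangle+\langle\nu,\calC(v-z)\rangle\le J(v)\qquad\text{for all }v\in V.
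\end{equation}
If $J$ is differentiable on $Z$, this says that $\nu\in D(\calC^*)$ and $g=\nabla J(z)-\calC^*\nu$. In that case $\Mo$ is the operator of \cite{GS}.

\begin{lem}
The operator $\Mo$ is m-accretive in $Z\times\Lambda$.
\end{lem}
\begin{proof}
Write \eqref{eq:vi} for $(z_1,\nu_1)$ with $v=z_2$ and for $(z_2,\nu_2)$ with $v=z_1$. Adding the two inequalities gives accretivity. For $(b_1,b_2)\in Z\times\Lambda$, the convex, lower semicontinuous and coercive functional $J(z)+\frac12\|z-b_1\|^2+\frac12\|\calC z-b_2\|^2$ has a minimizer $z\in V$. Its optimality condition is \eqref{eq:vi} with $g=b_1-z$ and $\nu=b_2-\calC z$. Hence $I+\Mo$ is onto.
\end{proof}

The \emph{optimizer dynamics} are the maximally monotone pH system
\begin{equation}\label{eq:opt}
\dot w\in-\Mo(w)+(0,0,f,\eta)
\end{equation}
with input $(f,\eta)$ and output $(\lambda,\lambda_0)$. Our assumption on the cost is that there are $c,L>0$ and $r_0\in(0,\infty]$ such that
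\begin{equation}\label{eq:A}\tag{A}
\begin{aligned}
J(z)&\ge c\|z\|^2&&\text{for all }z\in V,\\
J(\xi,0)&\le L\big(\|\xi\|^2+|\xi(t_f)|^2\big)&&\text{for all }\xi\in H^1(0,t_f;\R^n)\text{ with }\|\xi\|_\infty\le r_0.
\end{aligned}
\end{equation}
It implies $J(0)=0$ and $0\in\Mo(0)$.

For example, \eqref{eq:A} holds for $J(x,u)=\int_0^{t_f}\ell(x,u)\dd\tau+\ell_f(x(t_f))$ if $\ell$ and $\ell_f$ are convex and lower semicontinuous with values in $[0,\infty]$, $\ell(x,u)\ge c(|x|^2+|u|^2)$, and $\ell(x,0)+\ell_f(x)\le L|x|^2$ for $|x|\le r_0$. This allows arbitrarily fast growth, closed convex control constraints containing $0$, and closed convex state and terminal constraints with $0$ in their interior.

\medskip
\noindent\textbf{An input-independent estimate.}
The dissipation in \eqref{eq:opt} directly controls only $z$. The cross term of Proposition~\ref{prop:block} would recover $\nu$, but it produces a term containing $\eta$, which is not known to be square integrable in closed loop. We use instead that $(x,\lambda)$ solves a one-dimensional hyperbolic system, so that the boundary value $\lambda_0$ has the hidden regularity known from the wave equation. For $h\in(0,t_f]$, let
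\[
\chi_h(\tau)=\max\{1-\tau/h,0\}.
\]

\begin{prop}\label{prop:key}
Assume \eqref{eq:A} and let $\rho_0>0$. There is $\Gamma>0$ with the following property. Let $w$ be a strong solution of \eqref{eq:opt} on an interval $[0,T]$ with $f=0$ and continuous $\eta$, and let $\|w(t)\|\le\rho\le\rho_0$ on $[0,T]$. Then the dissipated power $d:=\langle\eta,\lambda_0\rangle-\frac12\ddt\|w\|^2$ is nonnegative, and
\begin{equation}\label{eq:key}
\int_0^T\|w\|^2\dd t\le\Gamma(\rho^2+D),\qquad D:=\int_0^Td\dd t.
\end{equation}
If $r_0=\infty$, then $\Gamma$ does not depend on $\rho_0$.
\end{prop}
\begin{proof}
For almost every $t$, the inequality \eqref{eq:vi} holds with $g=-\dot z$, we have $d=\langle g,z\rangle+\langle\nu,\calC z\rangle$, and
\begin{equation}\label{eq:dual}
\dot\lambda=-x'+Ax+Bu,\qquad\dot\lambda_0=-x|_{\tau=0}+\eta.
\end{equation}
Taking $v=0$ in \eqref{eq:vi} gives $d\ge J(z)\ge c\|z\|^2$. Taking $v=(\varepsilon\xi,0)$ with $\varepsilon>0$ and $\varepsilon\|\xi\|_\infty\le r_0$ gives
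\begin{equation}\label{eq:test}
-\langle\dot x,\xi\rangle+\langle\lambda,\xi'-A\xi\rangle+\langle\lambda_0,\xi(0)\rangle\le\frac d\varepsilon+\varepsilon L\big(\|\xi\|^2+|\xi(t_f)|^2\big).
\end{equation}
The exceptional set of times does not depend on $\xi$. All constants below are independent of $T$, $\rho$, $\eta$ and $w$.

\smallskip
\noindent\emph{Step 1: Estimate of $\lambda_0$.} We show that
\begin{equation}\label{eq:step1}
\int_0^T|\lambda_0|^2\dd t\le C_1\Big(\rho^2+D+\int_0^T\|\lambda\|^2\dd t\Big).
\end{equation}
Times outside $I=(t_f,T-t_f)$ contribute at most $2t_f\rho^2$, so we may assume $T>2t_f$. Let $\psi\in C_c^\infty(I;\R^n)$ with $|\psi|\le\rho_0$, extended by zero. With $\chi=\chi_{t_f}$, put
\[
\xi_\pm(t,\tau)=\tfrac12\chi(\tau)\big(\psi(t-\tau)\pm\psi(t+\tau)\big).
\]
Both functions vanish for $t\in\{0,T\}$ and for $\tau=t_f$, while $\xi_+(t,0)=\psi(t)$ and $\xi_-(t,0)=0$. The derivatives of $\psi$ cancel in
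\begin{align*}
\partial_t\xi_++\partial_\tau\xi_-&=\tfrac12\chi'(\tau)\big(\psi(t-\tau)-\psi(t+\tau)\big),\\
\partial_\tau\xi_++\partial_t\xi_-&=\tfrac12\chi'(\tau)\big(\psi(t-\tau)+\psi(t+\tau)\big).
\end{align*}
Testing the first equation of \eqref{eq:dual} with $\xi_-$ gives
\[
\int_0^T\langle\lambda,\partial_t\xi_-\rangle+\langle x,\partial_\tau\xi_-\rangle+\langle Ax+Bu,\xi_-\rangle\dd t=0.
\]
Now use \eqref{eq:test} with $\xi=\xi_+(t,\cdot)$ and $\varepsilon=\min\{r_0/\rho_0,1/(2Lt_f)\}$. We integrate in $t$, move the time derivative onto $\xi_+$, and add the last identity. Since $\int_0^T\|\xi_\pm\|^2\dd t\le t_f\|\psi\|_{L^2}^2$, we obtain
\[
\int_I\langle\lambda_0,\psi\rangle\dd t\le\frac D\varepsilon+\frac12\|\psi\|_{L^2}^2+C\|\psi\|_{L^2}\Big(\int_0^T\|z\|^2+\|\lambda\|^2\dd t\Big)^{1/2}.
\]
By cutting off and mollifying, we may let $\psi\to\lambda_0$ in $L^2(I;\R^n)$ while keeping $|\psi|\le\rho_0$. Young's inequality and $c\|z\|^2\le d$ then give \eqref{eq:step1}.

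\smallskip
\noindent\emph{Step 2: Estimate of $\lambda$.} For $\mu\in L^2(0,t_f;\R^n)$, define
\[
(R_h\mu)(\tau)=e^{A\tau}\Big(\int_0^\tau e^{-A\sigma}\mu(\sigma)\dd\sigma-\int_0^h\chi_h(\sigma)e^{-A\sigma}\mu(\sigma)\dd\sigma\Big).
\]
Then $(R_h\mu)'-AR_h\mu=\mu$, and there is $C_2$, independent of $h$, with
\[
\|R_h\mu\|_\infty\le C_2\|\mu\|,\qquad|(R_h\mu)(0)|\le C_2\sqrt h\,\|\mu\|.
\]
For $\mu=x'-Ax$, the two boundary terms at $\sigma=0$ cancel, and
\[
R_h(x'-Ax)(\tau)=x(\tau)-\frac1h\int_0^he^{A(\tau-\sigma)}x(\sigma)\dd\sigma.
\]
By \eqref{eq:dual}, it follows that $\|R_h\dot\lambda\|\le C_h\|z\|$ with a constant depending on $h$. We use \eqref{eq:test} with $\xi=R_h\lambda(t)$ and $\varepsilon=\min\{r_0/(C_2\rho_0),1/(4L(1+t_f)C_2^2)\}$. With Young's inequality, this gives
\[
\tfrac12\|\lambda\|^2\le\ddt\langle x,R_h\lambda\rangle+C_h\|z\|^2+\frac d\varepsilon+C_2^2h|\lambda_0|^2.
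\]
After integration,
\begin{equation}\label{eq:step2}
\int_0^T\|\lambda\|^2\dd t\le2C_2^2h\int_0^T|\lambda_0|^2\dd t+\tilde C_h(\rho^2+D).
\end{equation}
Fix $h$ with $4C_1C_2^2h\le1$. Then \eqref{eq:step1}, \eqref{eq:step2} and $c\|z\|^2\le d$ yield \eqref{eq:key}. The radius $\rho_0$ entered only through $r_0/\rho_0$, which proves the last assertion.
\end{proof}

\noindent\textbf{Convergence to the optimal solution.}
Let $\hat w=(\hat z,\hat\nu)$ be a steady state of \eqref{eq:opt} for a constant input $(f,\eta)$. By \eqref{eq:vi}, $\hat z$ solves \eqref{eq:ocp}. The error $w-\hat w$ solves \eqref{eq:opt} with zero input and with the cost
\[
\tilde J(z)=J(\hat z+z)-J(\hat z)-\langle\hat\nu,\calC z\rangle.
\]

\begin{cor}\label{cor:opt}
If $\tilde J$ satisfies \eqref{eq:A}, then there is $\omega>0$ such that $w-\hat w$ satisfies \eqref{eq:semi} with $r=r_0$ for every solution $w$.
\end{cor}
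\begin{proof}
For a strong solution with $\rho=\|w(0)-\hat w\|\le r_0$, we have $D\le\rho^2/2$. Hence $T\|w(T)-\hat w\|^2\le\frac32\Gamma\rho^2$, and Lemma~\ref{lem:semi} applies with $T=6\Gamma$ and $\delta=\frac12$.
\end{proof}

The hypotheses of \cite[Corollary~3.5]{GS} imply \eqref{eq:A} for $\tilde J$. Indeed, they give both quadratic bounds on a small $L^2$-ball, and this ball contains an $L^\infty$-ball. The lower bound extends to all $z$, because $\tilde J$ is then an integral functional on $Z$ and $[0,t_f]$ can be split into finitely many intervals on which $z$ has small norm.

We finish this section by recovering the input from the state. Define bounded linear maps $P_h,Q_h:Z\times\Lambda\to\R^n$ by
\[
P_hw=\lambda_0+\int_0^{t_f}\chi_h\lambda\dd\tau,\qquad Q_hw=\int_0^{t_f}\chi_h'x+\chi_h(Ax+Bu)\dd\tau.
\]
For strong solutions with $f=0$, integration by parts in \eqref{eq:dual} and the Cauchy--Schwarz inequality give
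\begin{equation}\label{eq:port}
\eta=\ddt P_hw-Q_hw,\qquad|P_hw-\lambda_0|\le\sqrt h\,\|w\|.
\end{equation}

\section{Control-by-interconnection without coercivity}\label{sec:cbi}
\noindent We now assume \eqref{eq:A} and couple the optimizer to the plant
\begin{equation}\label{eq:plant}
\dot x_p\in-M_p(x_p)+B_pu_p,\qquad y_p=B_p^*x_p.
\end{equation}
Here $M_p$ is m-accretive in a Hilbert space $X_p$, $0\in M_p(0)$, and $B_p:\R^q\to X_p$ is linear. For an injective matrix $K\in\R^{n\times q}$, the interconnection is
\begin{equation}\label{eq:coupling}
f=0,\qquad\eta=Ky_p,\qquad u_p=-K^\top\lambda_0.
\end{equation}
In \cite{GS}, $K$ is a positive multiple of $B$. Injectivity is only a normalization, because restricting $K$ and $B_p$ to $(\ker K)^\perp$ does not change the coupled system.

We call \eqref{eq:opt}, \eqref{eq:plant}, \eqref{eq:coupling} the \emph{closed loop} and denote its state by $\zeta=(x_p,w)$. It has the form $\dot\zeta\in-\Mc(\zeta)$, where $\Mc$ is the sum of $M_p\times\Mo$ and a bounded skew-adjoint operator. Thus $\Mc$ is m-accretive and $0\in\Mc(0)$. We compare it with the \emph{static loop}
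\[
\dot x_{\mathrm{st}}\in-\Ms(\xs),\qquad\ys=B_p^*\xs,\qquad\Ms:=M_p+B_pB_p^*.
\]
The definitions give, for $\zeta=(x_p,w)\in D(\Mc)$,
\begin{equation}\label{eq:graph}
\begin{gathered}
|M_p(x_p)|\le|\Mc(\zeta)|+C\|\zeta\|,\qquad|M_p(x_p)|\le|\Ms(x_p)|+C\|x_p\|,\\
\max\{|\Ms(x_p)|,|\Mc(x_p,0)|\}\le|M_p(x_p)|+C\|x_p\|.
\end{gathered}
\end{equation}
We abbreviate $[w]_{s,t}=\|w(s)\|+\|w(t)\|+(\int_s^t\|w\|^2)^{1/2}$. The first lemma provides intervals on which the optimizer is almost at rest.

\begin{lem}\label{lem:quiet}
Let $\zeta$ be a strong solution of the closed loop with $\|\zeta(0)\|\le\rho\le\rho_0$. Then $\int_0^\infty\|w\|^2\dd t\le2\Gamma\rho^2$. For all $T>0$ and $N\in\mathbb N$, there are $s\ge0$ and $t\in[s+T,N(T+2)]$ with
\[
[w]_{s,t}\le3\sqrt{2\Gamma}\,\rho N^{-1/2}.
\]
\end{lem}
\begin{proof}
We have $\langle\eta,\lambda_0\rangle=-\langle u_p,y_p\rangle$, and $-\int_0^t\langle u_p,y_p\rangle\le\frac12\|x_p(0)\|^2$ by \eqref{eq:contr2}. Hence $D\le\rho^2/2$ on every interval $[0,t]$, and Proposition~\ref{prop:key} gives the first claim. Split $[0,N(T+2)]$ into $N$ intervals of length $T+2$. On one of them, the integral of $\|w\|^2$ is at most $2\Gamma\rho^2/N$. Choose $s$ and $t$ as minimizers of $\|w\|$ on its first and last subinterval of length one.
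\end{proof}

The second lemma compares the two loops. Its constant does not grow with the length of the interval, which is why we need no compactness.

\begin{lem}\label{lem:compare}
There is a constant $C$ with the following property. If $\zeta$ and $\xs$ are strong solutions of the closed and the static loop on $[s,t]$, with $t\ge s+1$ and $x_p(s)=\xs(s)$, then
\begin{equation}\label{eq:compare}
\|\zeta(t)-(\xs(t),0)\|^2\le\|w(s)\|^2+C\|\ys\|_{H^1(s,t)}\,[w]_{s,t}.
\end{equation}
\end{lem}
\begin{proof}
Applying \eqref{eq:contr2} to the plant and to the optimizer gives
\begin{align*}
\|x_p(t)-\xs(t)\|^2&\le2\int_s^t\langle u_p+\ys,y_p-\ys\rangle,\\
\|w(t)\|^2&\le\|w(s)\|^2-2\int_s^t\langle u_p,y_p\rangle.
\end{align*}
So the left-hand side of \eqref{eq:compare} is at most $\|w(s)\|^2+2\int_s^t\langle\ys,y_p-u_p\rangle$, and $|u_p|\le\|K\|\|w\|$. Let $K^+$ be a left inverse of $K$. By \eqref{eq:port} with $h=t_f$,
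\[
\int_s^t\langle\ys,y_p\rangle=\langle\ys,K^+P_hw\rangle\Big|_s^t-\int_s^t\big(\langle\dot y_{\mathrm{st}},K^+P_hw\rangle+\langle\ys,K^+Q_hw\rangle\big).
\]
Since $t-s\ge1$, we have $\max_{[s,t]}|\ys|\le\sqrt2\,\|\ys\|_{H^1(s,t)}$. The claim follows from the Cauchy--Schwarz inequality.
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:main}
Let $J$ be convex and lower semicontinuous on $V$ and satisfy \eqref{eq:A}. Let $M_p$ be m-accretive with $0\in M_p(0)$, and let $K$ be injective.
\begin{itemize}
\item[(a)] The closed loop is asymptotically stable if and only if the static loop is asymptotically stable.
\item[(b)] The following statements are equivalent:
\begin{itemize}
\item[(i)] the closed loop is locally exponentially stable;
\item[(ii)] there are $\omega>0$ and $r\in(0,\infty]$ such that every solution of the closed loop satisfies $\|\zeta(t)\|\le e^{1+\|\zeta(0)\|/r}e^{-\omega t}\|\zeta(0)\|$;
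\item[(iii)] the plant is $H^1$-stabilizable;
\item[(iv)] the plant is mean detectable.
\end{itemize}
If $r_0=\infty$, the four statements with $r=\infty$ are also equivalent.
\item[(c)] If one of the two loops is polynomially stable with parameter $a$, then the other is polynomially stable with parameter $a+2$. If $M_p$ is calm, then the other is polynomially stable with the same parameter $a$.
\end{itemize}
\end{thm}
\begin{proof}
(a) By \eqref{eq:contr1}, it suffices to consider strong solutions. Assume that the static loop is asymptotically stable, and let $\zeta$ be a strong solution of the closed loop. Then $w$ is Lipschitz and square integrable, so $w(t)\to0$. For $s\ge0$, start the static loop at $\xs(s)=x_p(s)$. By \eqref{eq:graph} and Lemma~\ref{lem:static}, $\|\ys\|_{H^1(s,\infty)}$ is bounded independently of $s$. Letting $t\to\infty$ in \eqref{eq:compare} gives
\[
\lim_{t\to\infty}\|\zeta(t)\|^2\le\|w(s)\|^2+C\Big(\|w(s)\|+\Big(\int_s^\infty\|w\|^2\Big)^{1/2}\Big).
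\]
The right-hand side tends to zero as $s\to\infty$.

Conversely, assume that the closed loop is asymptotically stable. Given a strong solution $\xs$, start the closed loop at $\zeta(s)=(\xs(s),0)$. By Lemma~\ref{lem:quiet}, $[w]_{s,t}$ is bounded independently of $s$ and $t$. Thus \eqref{eq:compare} gives $\lim_{t\to\infty}\|\xs(t)\|^2\le C\|\ys\|_{H^1(s,\infty)}$. By Lemma~\ref{lem:static}, this bound tends to zero as $s\to\infty$.

\smallskip
(b) The implication (ii)$\Rightarrow$(i) is clear, and (iii)$\Rightarrow$(iv) is Proposition~\ref{prop:dual}.

(i)$\Rightarrow$(iii). Choose $T$ such that $\|\zeta(T)\|\le\frac14\|\zeta(0)\|$ whenever $\|\zeta(0)\|\le r$. Let $x_0\in\overline{D(M_p)}$ with $\rho=\|x_0\|\le r$, and let $\zeta(0)=(x_0,0)$. By \eqref{eq:port},
\[
P_hw(t)=\int_0^t(Ky_p+Q_hw).
\]
This holds first for $x_0\in D(M_p)$ and then in general by approximation. Hence the input $\tilde u=-K^\top P_hw$ satisfies $\|\tilde u\|_{H^1(0,T)}\le C_h\rho$ and $|\tilde u-u_p|\le\|K\|\sqrt h\,\rho$. Fix $h$ with $T\|B_p\|\|K\|\sqrt h\le\frac14$. By \eqref{eq:contr1}, the plant started at $x_0$ and driven by $\tilde u$ has norm at most $\rho/2$ at time $T$.

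(iv)$\Rightarrow$(ii). Let $T,\delta,r$ be as in \eqref{eq:det}. We may assume $r\le r_0$, so that one constant $\Gamma$ serves for all strong solutions with $\rho=\|\zeta(0)\|\le r$. Consider such a solution. For $N\in\mathbb N$, take $s$ from Lemma~\ref{lem:quiet} and put $\theta=N^{-1/4}$. In this part, $C$ is independent of $N$ and of the solution.

Since $\ddt\|w\|^2\le2\langle Ky_p,\lambda_0\rangle\le C\rho\|w\|$, we have $\|w\|\le C\theta\rho$ on $[s,s+T]$. By \eqref{eq:coupling} and \eqref{eq:port},
\[
|u_p(t)|+\Big|\int_s^ty_p\Big|\le C\theta\rho\qquad\text{for }t\in[s,s+T].
\]
Let $\tilde x$ be the uncontrolled plant solution with $\tilde x(s)=x_p(s)$, and let $\tilde y$ be its output. On $[s,s+T]$, \eqref{eq:contr1} gives $\|\tilde x-x_p\|\le C\theta\rho$, and therefore $|\int_s^t\tilde y|\le C\theta\rho$. Now \eqref{eq:det} yields
\[
\|\zeta(N(T+2))\|\le\|\zeta(s+T)\|\le\|\tilde x(s+T)\|+C\theta\rho\le(1-\delta+C\theta)\rho.
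\]
Choose $N$ with $C\theta\le\delta/2$ and apply Lemma~\ref{lem:semi}. If $r_0=\infty$, each of the four implications preserves $r=\infty$.

\smallskip
(c) Put $\sigma=1$ if $M_p$ is calm and $\sigma=0$ otherwise, and let $a'=a+2-2\sigma$. Call the loop that is assumed to be polynomially stable the \emph{first} loop, and the other the \emph{second}. Fix a graph ball of the second loop, with radius $\rho_0$. Constants may now depend on $\rho_0$. We claim that a solution starting in this graph ball with norm at most $\rho\in(0,\rho_0]$ has norm at most $\rho/2$ at time $C\rho^{-a'}$.

Along such a solution, the plant state $x$ satisfies $\|x\|\le\rho$ and, by \eqref{eq:graph}, $|M_p(x)|\le C$. If $M_p$ is calm, the latter bound improves to $|M_p(x)|\le C\|x\|$. In either case,
\begin{equation}\label{eq:sigma}
\|x\|+|M_p(x)|\le C\rho^\sigma.
\end{equation}
At a time $s$ to be chosen, we start the first loop from the current plant state, with $w(s)=0$ if the first loop is the closed loop. By \eqref{eq:graph}, this initial value lies in a fixed graph ball. Hence the new solution has norm at most $\rho/4$ for $t\ge s+T$, where $T=1+C\rho^{-a}$.

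Let $N\in\mathbb N$. If the second loop is the closed loop, choose $s$ and $t$ by Lemma~\ref{lem:quiet}. Together with Lemma~\ref{lem:static} and \eqref{eq:sigma}, this gives
\[
[w]_{s,t}\le C\rho N^{-1/2},\qquad\|\ys\|_{H^1(s,t)}\le C\rho^\sigma.
\]
If the second loop is the static loop, then $\|\ys\|_{H^1(0,\infty)}\le C\rho^\sigma$. Among the first $N$ consecutive intervals of length $T$, choose the interval $[s,t]$ on which $\ys$ has the smallest $H^1$-norm. With the first part of Lemma~\ref{lem:quiet}, we get
\[
w(s)=0,\qquad[w]_{s,t}\le C\rho,\qquad\|\ys\|_{H^1(s,t)}\le C\rho^\sigma N^{-1/2}.
\]
In both cases $s+T\le t\le N(T+2)$, and \eqref{eq:compare} yields
\[
\|\zeta(t)-(\xs(t),0)\|^2\le C_3\,\rho^{1+\sigma}N^{-1/2}.
\]
For $N=\lceil(16C_3)^2\rho^{2\sigma-2}\rceil$, the right-hand side is at most $(\rho/4)^2$. So the solution of the second loop has norm at most $\rho/2$ at a time $t\le N(T+2)\le C\rho^{-a'}$. This proves the claim.

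Graph balls are invariant, so we may apply the claim successively with $\rho=\rho_0,\rho_0/2,\dots$. Summing the geometric series, the norm is at most $2^{-j}\rho_0$ for $t\ge C2^{ja'}$. This is polynomial stability with parameter $a'$.
\end{proof}

A coercive plant is $H^1$-stabilizable with $u_p=0$. Thus part (b) contains \cite[Proposition~4.1]{GS} and adds exponential convergence from every initial value.

\medskip
\noindent\textbf{Explicit criteria.}
For three classes of plants, the conditions take a familiar form. Sufficiency in part (a) below is an observability condition of the kind announced in \cite{GPS26}.

\begin{cor}\label{cor:criteria}
Under the assumptions of Theorem~\ref{thm:main}, the following hold.
\begin{itemize}
\item[(a)] Let $(I+M_p)^{-1}$ be compact, for example $\dim X_p<\infty$. The closed loop is asymptotically stable if and only if no nonzero uncontrolled plant solution has constant norm and zero output.
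\item[(b)] Let $\dim X_p<\infty$, and let $M_p$ be defined and single-valued near $0$ and differentiable at $0$. The closed loop is locally exponentially stable if and only if $B_p^*v\ne0$ for every complex eigenvector $v$ of $\mathrm DM_p(0)$ whose eigenvalue lies in $i\R$.
\item[(c)] Let $M_p=\partial\varphi$, where $\varphi:X_p\to[0,\infty]$ is convex and lower semicontinuous with $\varphi(0)=0$. The closed loop is locally exponentially stable if and only if $\varphi(x)+|B_p^*x|^2\ge c_p\|x\|^2$ near $0$ for some $c_p>0$.
\end{itemize}
\end{cor}
\begin{proof}
(a) An uncontrolled solution with zero output also solves the static loop, so the condition is necessary. For sufficiency we use the invariance argument of \cite{DS73}. A strong solution of the static loop stays in the image of a bounded set under $(I+M_p)^{-1}$, so it has a limit point as $t\to\infty$. The solution of the static loop starting at this point has constant norm. By \eqref{eq:contr2} its output vanishes, so it is zero. Hence the static loop is asymptotically stable, and Theorem~\ref{thm:main}(a) applies.

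(b) The matrix $A_p=\mathrm DM_p(0)$ is accretive. On bounded time intervals, uncontrolled solutions equal $e^{-A_pt}x_0+o(\|x_0\|)$. So the plant is mean detectable if and only if its linearization is. By compactness of the unit sphere and analyticity in $t$, the linearization is mean detectable if and only if none of its nonzero solutions has constant norm and zero output. This means that $A_p$ has no eigenvalue in $i\R$ on the unobservable subspace.

(c) Uncontrolled solutions satisfy $\frac12\ddt\|x\|^2\le-\varphi(x)$, $\|\dot x(t)\|\le\|x(0)\|/t$ and $\int_0^\infty\|\dot x\|^2\le\varphi(x(0))$, see \cite[Chapter~III]{Bre73}. If the stated inequality fails, there are nonzero $v_k\to0$ with $\varphi(v_k)+|B_p^*v_k|^2=o(\|v_k\|^2)$. On $[0,T]$, the solution starting at $v_k$ moves by at most $(T\varphi(v_k))^{1/2}=o(\|v_k\|)$. Thus \eqref{eq:det} fails for every choice of $T,\delta,r$.

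Conversely, suppose that the plant is not mean detectable. Taking $T=2$, we find uncontrolled solutions $x_k$ with $0<\rho_k=\|x_k(0)\|\to0$, $\|x_k(2)\|/\rho_k\to1$ and $\max_{t\le2}|\int_0^ty_k|=o(\rho_k)$. On $[1,2]$, the functions $y_k/\rho_k$ are uniformly Lipschitz and their primitives tend to zero uniformly. Hence $y_k/\rho_k\to0$ uniformly there. Also $2\int_1^2\varphi(x_k)\le\rho_k^2-\|x_k(2)\|^2=o(\rho_k^2)$. Integration over $[1,2]$ shows that the stated inequality cannot hold.
\end{proof}

For instance, let $\Omega$ be a bounded connected Lipschitz domain, $X_p=L^2(\Omega)$, and $\varphi(x)=\int_\Omega\frac12|\nabla x|^2+j(x)$, where $j:\R\to[0,\infty]$ is convex and lower semicontinuous with $j(0)=0$. This is the Neumann heat equation with a monotone reaction term or an obstacle. By Poincar\'e's inequality, the criterion in (c) holds for a single actuator $B_pu=ub$ with $\int_\Omega b\ne0$.

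\medskip
\noindent\textbf{Sharpness.}
Part (a) of Theorem~\ref{thm:main} does not extend to exponential stability, and $H^1$ cannot be replaced by $L^2$ in part (b). One planar plant shows both facts.

\begin{exa}
Let $X_p=\mathbb C\cong\R^2$, $B_p=I$, $M_p(0)=0$ and
\[
M_p(x)=\Big(\beta(|x|)+\frac i{\beta(|x|)}\Big)x,\qquad\beta(s)=\big(1+\max\{0,-\log s\}\big)^{-1/2}.
\]
In the polar frame, the symmetric part of the Jacobian is $\left[\begin{smallmatrix}\beta+\beta^3/2&-\beta/4\\-\beta/4&\beta\end{smallmatrix}\right]$ for $0<|x|<1$, and it is $I$ for $|x|>1$. Both matrices are positive definite and $M_p$ is continuous, so $M_p$ is m-accretive. The static loop satisfies $|\xs(t)|\le e^{-t}|\xs(0)|$.

Now let $x$ be an uncontrolled solution with $x(0)=x_0\ne0$, and put $\beta_0=\beta(|x_0|)$. Then $|x(t)|\ge e^{-\beta_0t}|x_0|$. Moreover, $x=-\gamma\dot x$ with $\gamma=\beta/(\beta^2+i)$. We have $|\gamma|\le\beta$ and $|\mathrm d\gamma/\mathrm d\beta|\le1$, and $\beta(|x(t)|)$ is nonincreasing. Integration by parts therefore gives $|\int_0^tx|\le3\beta_0|x_0|$. Since $\beta_0\to0$ as $x_0\to0$, the plant is not mean detectable. By Theorem~\ref{thm:main}, the closed loop is asymptotically stable but not locally exponentially stable.
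\end{exa}

The loss in part (c) occurs already for linear systems.

\begin{prop}\label{prop:sharp}
Let $n=m=q=1$, $A=0$, $B=K=t_f=1$ and $J(z)=\frac12\|z\|^2$. For every $a>1$, there is a linear plant whose static loop is polynomially stable with parameter $a$, while the closed loop is not polynomially stable with any parameter smaller than $a+2$.
\end{prop}
\begin{proof}
See Appendix~\ref{sec:app}.
\end{proof}

We close with the limits of these results. The plant must be monotone, so it may be lossless but not exponentially unstable, and its input operator must be bounded. Constraints contained in $J$ act on the predicted variables $(x,u)$; they are not imposed on $x_p$ or $u_p$. Finally, Theorem~\ref{thm:main} concerns stability and decay, and it does not estimate the closed-loop cost.

\section{Conclusions}
\noindent For convex costs satisfying \eqref{eq:A}, we have determined which maximally monotone pH plants with bounded finite-dimensional ports are stabilized by the primal-dual optimizer. Once the coupling matrix is injective, the answer does not depend on the prediction model, the horizon or the cost. Asymptotic stability is decided by static collocated feedback, and local exponential stability by open-loop stabilizability with $H^1$-inputs. The parameter of polynomial stability grows by at most two when static feedback is replaced by the optimizer, and it is unchanged for calm plants. Extensions to boundary-controlled plants and to costs without a quadratic lower bound remain to be studied.

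\appendix
\section{Proof of Proposition~\ref{prop:sharp}}\label{sec:app}
\noindent Let $X_p$ be the space $L^2$ on the circle with normalized measure, and let $M_p=-\partial_\vartheta$. We work in the complexification, where $e_j=e^{ij\vartheta}$ satisfies $M_pe_j=-ije_j$. Let $B_pu=ub$, where
\[
b=\sum_{j\in\mathbb Z}b_je_j,\qquad b_j=(1+|j|)^{-a/2}.
\]
The function $b$ is real, and it lies in $L^2$ because $a>1$.

\smallskip
\noindent\emph{Step 1: The static loop.} This is a standard resolvent estimate, cf.~\cite{CPSST23}. Let $(i\omega+\Ms)x=\phi$ with $\omega\in\R$, and put $y=B_p^*x$. Taking the real part of the inner product with $x$ gives $|y|^2\le\|\phi\|\|x\|$. Let $k$ be an integer nearest to $\omega$, and let $x_k$ be the $k$-th Fourier coefficient of $x$. Then
\[
\|x-x_ke_k\|\le2(\|\phi\|+\|b\||y|),\qquad b_k|x_k|\le|y|+\|b\|\|x-x_ke_k\|.
\]
Hence $\|x\|\le Cb_k^{-1}(\|\phi\|+\|\phi\|^{1/2}\|x\|^{1/2})$, and so $\|x\|\le Cb_k^{-2}\|\phi\|$. Since $\Ms$ has compact resolvent, $i\R$ lies in its resolvent set and $\|(i\omega+\Ms)^{-1}\|=O(|\omega|^a)$ as $|\omega|\to\infty$. For a bounded semigroup on a Hilbert space, this implies $\|e^{-t\Ms}\Ms^{-1}\|=O(t^{-1/a})$ by \cite[Theorem~2.4]{BT10}.

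\smallskip
\noindent\emph{Step 2: The closed loop.} Here
\[
\Mc(x_p,x,u,\lambda,\lambda_0)=\big(M_px_p+\lambda_0b,\ x+\lambda',\ u+\lambda,\ x'-u,\ x(0)-y_p\big),
\]
with the boundary conditions $\lambda(0)=\lambda_0$ and $\lambda(1)=0$. For large $k\in\mathbb N$, put $s=i(k+b_k^2/k)$. Let $\mu$ be the square root of $s^2+s+1$ with $\mu=s+\frac12+O(1/k)$. Set
\[
\lambda(\tau)=\frac{\sinh(\mu(1-\tau))}{\sinh\mu},\qquad\lambda_0=1,\qquad x=-\frac{\lambda'}{s+1},\qquad u=-\frac\lambda{s+1}.
\]
Then the three middle components of $(s+\Mc)\zeta$ vanish. Since $\operatorname{Re}\mu\to\frac12$, we have $x(0)=O(1)$.

For $\theta\in\mathbb C$, let $x_p=(s+M_p)^{-1}(\theta b_ke_k-b)$. Its $k$-th Fourier coefficient is $i(1-\theta)k/b_k$. Hence $y_p=i(1-\theta)k+O(1)$, where the remainder does not depend on $\theta$. The last component $s+x(0)-y_p$ therefore vanishes for some $\theta=O(1/k)$. With this choice,
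\[
\|(s+\Mc)\zeta\|=|\theta|b_k\le\frac{Cb_k}k,\qquad\|\zeta\|\ge\frac k{2b_k}.
\]
After normalization, we obtain unit vectors $\zeta_k$ with $\|(s+\Mc)\zeta_k\|\le C_4k^{-a-2}$ and $\|\Mc\zeta_k\|\le2k$. Since the semigroup is contractive, $\|e^{-t\Mc}\zeta_k-e^{st}\zeta_k\|\le C_4tk^{-a-2}$. Thus $\|e^{-t_k\Mc}\zeta_k\|\ge\frac12$ for $t_k=k^{a+2}/(2C_4)$.

If the closed loop is polynomially stable with parameter $a'$, then linearity, applied to the real and imaginary parts of $\zeta_k$, gives $\frac12\le Ck\,t_k^{-1/a'}$ for all large $k$. This forces $a'\ge a+2$.\qed

\end{document}
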